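# Dynamic $k$-core in sublinear time on planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-core of a graph is what remains after repeatedly deleting vertices of degree less than $k$. For each $k\ge 3$, SETH implies that it cannot be maintained under edge insertions and deletions polynomially faster than by recomputation. The planar case has remained open. We give a deterministic data structure for $n$-vertex graphs that stay planar, with $O(n^{4/5}\lg^3 n)$ worst-case update time and $O(n^{7/5})$ preprocessing time and space. It maintains the degeneracy and the size of every core, and returns the exact core value of a vertex in $O(n^{1/5})$ time. The same bounds hold for planar Horn satisfiability, planar reachability games, and planar bootstrap percolation. The main tool simulates the peeling of a preprocessed plane graph, started from vertices of one face, in time nearly linear in the number of these vertices.

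**Keywords:** core decomposition · dynamic graphs · planar graphs · anchored $k$-core · Horn satisfiability

## 1 Introduction

If we repeatedly delete from a graph a vertex of degree less than $k$, the result does not depend on the order of the deletions. It is called the *$k$-core*, and the process is called *peeling*. The *core value* of a vertex is the largest $k$ whose $k$-core contains it, and the *degeneracy* is the largest core value. Peeling computes all core values in linear time [2].

In general graphs there seems to be no shortcut through this process. For every $k\ge3$, the problem is **P**-complete [1]. Couto and Fernandes [5] proved that, under the Strong Exponential Time Hypothesis (SETH), its dynamic version on graphs with $m$ edges needs $\Omega(m^{1-\epsilon})$ time per update or query, for every $\epsilon>0$.

The same authors then asked which structural properties of a graph make peeling sequential, and obtained parallel algorithms from tree and path decompositions [6]. Both of their papers leave planar graphs open. They showed that $k$-core has no planarizing gadget [5], which blocks the usual hardness proofs but does not give an algorithm.

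We show that, on planar graphs, the exact cores can be maintained polynomially faster than they can be recomputed.

### 1.1 Contributions

Table 1 summarizes the bounds. An update inserts or deletes any edge, as long as the graph stays planar, and it need not respect an embedding. One update may change the core value of $\Omega(n)$ vertices, so individual values are accessed by queries.

| Problem | Update time | Query time | Source |
|---|---|---|---|
| $k$-core, $k\ge3$, general graphs | $\Omega(m^{1-\epsilon})$ for updates or queries, under SETH | | [5] |
| Degeneracy and core sizes, planar | $O(n^{4/5}\lg^3n)$ | $O(1)$ | Cor. 13 |
| Core value, planar | $O(n^{4/5}\lg^3n)$ | $O(n^{1/5})$ | Cor. 13 |
| Horn satisfiability, reachability games, bootstrap percolation, planar | $O(n^{4/5}\lg^3n)$ | $O(n^{1/5})$ | Cor. 14 |

**Table 1.** Our bounds are deterministic and worst-case, with $O(n^{7/5})$ preprocessing time and space.

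We divide the graph into pieces and peel only the vertices they share, called terminals. A piece with $w$ terminals has $2^w$ possible states, and the effect of deleting several terminals is not the union of their separate effects. Nevertheless, if the terminals lie on one face, then polynomial preprocessing lets us follow any online sequence of terminal deletions in $O(w\lg^3w)$ total time, however many vertices are peeled inside (Theorem 8). This cannot be done by replacing the piece with one of nearly linear size in $w$: with arbitrary thresholds and directed edges, its behavior may take $\Omega(w^2)$ bits to describe (Theorem 15).

### 1.2 Related work

*Dynamic core decomposition.* Polylogarithmic update time is known for approximate core values [18, 8] and for the $2$-core [5]. Conditional lower bounds for general graphs appear in [5] and, for degeneracy, in [15]. We know of no earlier $O(n^{1-\epsilon})$ bound for the exact planar $k$-core with $3\le k\le5$.

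*Dynamic planar graphs.* We use the standard dynamic $r$-divisions [17, 14, 4]. Running a greedy algorithm on the terminals only, helped by Monge-type properties, goes back to Fakcharoenphol and Rao [9] for shortest paths. For reachability, Subramanian [17] replaces each piece with a sparse certificate; see Karczmarz and Włodarczyk [13] for recent progress. The result closest to ours is by Karczmarz and Smulewicz [12], who maintain the number of vertices reachable from a source in $\widetilde O(n^{4/5})$ time per update. That problem is the special case of Theorem 12 in which a vertex is deleted as soon as one in-neighbor is.

*Planar monotone computation.* It is known in several settings that monotone signals cannot cross in the plane [16, 10, 5], and Lemma 1 is a form of the underlying observation. Intervals of boundary vertices are central to the parallel evaluation of acyclic monotone planar circuits [11, 19, 7]. Anchored cores were introduced in [3]. From [6] we take the idea of peeling a separator while asking each side for an anchored core.

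*Organization.* Section 2 fixes the notation. Sections 3 and 4 treat pieces whose terminals lie on one and on two faces, and Section 5 gives the dynamic algorithm. Section 6 proves the lower bound, and Section 7 lists open questions.

## 2 Preliminaries

Graphs are simple, and $v(G)=|V(G)|$. We work on a word RAM, and all input numbers fit in a word.

*Networks.* A *network* is a graph with a threshold $\theta(v)\in\mathbb N$ for each vertex, a weight $\omega(u,v)\in\mathbb N$ for each ordered pair of adjacent vertices, and a set of *marked* vertices. Let
$$d_X(v)=\sum_{u\in X\cap N(v)}\omega(u,v).$$
The *core* of the network is the largest set $X$ with $d_X(v)\ge\theta(v)$ for all $v\in X$. With unit weights and $\theta\equiv k$, this is the $k$-core.

*Pieces and anchored cores.* A *piece* is a network $H$, on a vertex set $V$, with a set $T\subseteq V$ of *terminals*. For $S\subseteq T$, the *anchored core* $K(S)$ is the largest set $X$ such that $X\cap T=S$ and $d_X(v)\ge\theta(v)$ for all $v\in X\setminus T$. For $Y\subseteq T$, let $D(Y)=V\setminus K(T\setminus Y)$. This is the set deleted when we remove $Y$ and peel the non-terminals.

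The *slack* of a non-terminal $v$ is $s(v)=d_V(v)-\theta(v)$. Removing $D(\varnothing)$ from $H$ changes no anchored core, so we assume that all slacks are nonnegative. A set $C$ is *closed* if $d_C(v)\le s(v)$ for every non-terminal $v\notin C$. Then $D(Y)$ is the smallest closed set containing $Y$. It has a *deletion order*, in which each non-terminal $v$ receives weight more than $s(v)$ from its predecessors.

**Lemma 1.** *If $C$ is closed and $z\in D(Y)\setminus C$, then there is a path from $z$ to $Y$ inside $D(Y)\setminus C$. In particular, $D(Y)$ is connected if $Y$ is.*

*Proof.* If $z\notin Y$, its predecessors give it weight more than $s(z)\ge d_C(z)$. So some earlier neighbor of $z$ is outside $C$, and we continue from it. For the last claim, take $C=\varnothing$. ∎

A partition of $S\subseteq T$ into *classes* is *separated* if no path in $K(S)$ joins two classes. We write $\mathbf 1_X$ for the indicator function of $X$.

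**Lemma 2.** *If $S_1,\dots,S_c$ is a separated partition of $S$, then each component of $K(S)$ meeting $S_j$ is a component of $K(S_j)$, and*
$$\mathbf 1_{K(S)}-\mathbf 1_{K(\varnothing)}=\sum_j\big(\mathbf 1_{K(S_j)}-\mathbf 1_{K(\varnothing)}\big).$$

*Proof.* We have $K(\varnothing)\subseteq K(S_j)\subseteq K(S)$. Let $X$ be a component of $K(S)$. Its non-terminals meet their thresholds within $X$. So $X\subseteq K(S_j)$ if $X$ meets $S_j$, and $X\subseteq K(\varnothing)$ if $X$ has no terminal. If $X$ misses $S_i$, then $X\cap K(S_i)$ is a union of components of $K(S_i)$ without terminals, and hence equals $X\cap K(\varnothing)$. Both claims follow. ∎

*Oracles.* An *oracle* for a piece is a static data structure that supports any number of *runs*. A run starts with $S=T$ and receives, online, terminals to remove from $S$. It maintains $d_{K(S)}(t)$ for each $t\in S$, reporting the changes, and the number of marked vertices in $K(S)$. It also answers *queries* asking whether a vertex is in $K(S)$. The time of a run is the total over all removals, excluding queries.

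*Holes.* A piece *has $p$ holes* if we can add $p$ new vertices, the *hubs*, and join each terminal to one hub so that the result is planar. By adding isolated terminals, we assume that each hub has at least two neighbors.

In Sections 3 and 4 we *frame* the holes. We join each two terminals that are consecutive around a hub by a path of length two with weights $0$, and delete the hubs. The middle vertices of these paths, the *spacers*, are additional terminals that never belong to $S$. The terminals then form $p$ disjoint cycles, each bounding a face. We often use that two paths whose ends alternate around such a cycle must share a vertex.

*Divisions.* An *$r$-piece* has $O(r)$ vertices and $O(\sqrt r)$ terminals. An *$r$-division with few holes* writes an $n$-vertex graph as a union of $O(n/r)$ $r$-pieces with $O(1)$ holes each, where every shared vertex is a terminal.

**Lemma 3** ([4, 14, 17], as stated in [12, Theorem 2.1]). *Let $G$ be an $n$-vertex planar graph subject to edge insertions and deletions that preserve planarity, and let $1\le r\le n$. One can maintain an $r$-division with few holes of a graph obtained from $G$ by adding edges, together with an auxiliary structure for each piece. If such a structure is built in $f(r)$ time, then initialization takes $O(n+f(r)\,n/r)$ time and space, and each update takes $O(r+f(r))$ worst-case time.*

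The data structure is deterministic. Edges may carry weights, as in [4], and we give the added edges weight $0$.

## 3 Pieces with one hole

Let $H$ be a piece with one hole and $w$ terminals, framed by a cycle $\Gamma$. An *interval* is the vertex set of a subpath of $\Gamma$ that misses some vertex of $\Gamma$. It *starts* at its first vertex in clockwise order. For nonempty $S\subseteq T$, the *gaps* of $S$ are the components of $\Gamma-S$.

There are only $O(w^2)$ intervals $I$, so we can tabulate the sets $D(I)$. Suppose first that these sets do not interact as $I$ ranges over the gaps of $S$. Then their union is the complement of $K(S)$. If two of them do interact, a path of deleted vertices crosses the piece, and Lemma 2 splits $S$ into two independent classes. The task is to find such interactions quickly.

Two intervals $I$ and $J$ *touch* if $D(I)$ and $D(J)$ are at distance at most $1$ in $H$, and are *near* if the distance is at most $2$. A vertex *sees* $I$ if it is outside $D(I)$ and has a neighbor in $D(I)$. A family $\mathcal F$ of intervals is *clean* if no two members touch.

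Let $D(\mathcal F)=\bigcup_{J\in\mathcal F}D(J)$. In a clean family, a vertex that sees a member is outside $D(\mathcal F)$, and two members are near if and only if some vertex sees both.

**Lemma 4.** *The following hold in a clean family, where $I,J,J',J''$ denote distinct members in clockwise order.*

1. *At most one vertex sees three given members.*
2. *If $u$ sees $I$ and $J'$, and $v$ sees $J$ and $J''$, then $u=v$.*
3. *Let $I_0\subseteq I$ be an interval near both $J$ and $J''$. If $v$ sees $J'$ and has a neighbor in $D(I)\setminus D(I_0)$, then $v$ sees $J$ or $J''$.*

*Proof.* The sets $D(\cdot)$ of the members are disjoint and connected. In item 1, two such vertices and the hub would give a $K_{3,3}$ minor. In item 2, the paths from $I$ to $J'$ through $u$ and from $J$ to $J''$ through $v$ must meet, which is only possible at $u=v$.

For item 3, Lemma 1 gives a path $Q$ from $I\setminus I_0$ to $J'$ through $D(I)\setminus D(I_0)$, then $v$, then $D(J')$. Suppose $Q$ begins after $I_0$. It must meet the path from $I_0$ to $J$ through $D(I_0)$, a vertex $u$ seeing both, and $D(J)$. Since $u$ and $v$ are outside $D(\mathcal F)$, we get $v=u$. If $Q$ begins before $I_0$, use $J''$ instead. ∎

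**Lemma 5.** *After $O(w^2(v(H)+w^2))$ preprocessing time, the following can be found in constant time.*

1. *For an interval $I$ and a vertex $v$: whether $v\in D(I)$, whether $v$ sees $I$, the value $d_{D(I)}(v)$, and the number of marked vertices in $D(I)$.*
2. *Whether two intervals touch, and whether they are near.*
3. *For $I$ and $J$ that do not touch: a non-terminal $v$ that sees both and has $d_{D(I)}(v)+d_{D(J)}(v)>s(v)$, if one exists.*
4. *For three intervals, no two of which touch: the vertex that sees all three, if one exists.*

*Proof.* For item 1, peel once for each interval. Let $\tau_a(v)$ be the least size of an interval $I$ starting at $a$ with $v\in D(I)$, or $\infty$ if there is none. For each $a$, sort all adjacency lists by $\tau_a$, using bucket sort.

Fix the starts $a$ of $I$ and $c$ of $J$, and regard $(|I|,|J|)$ as a point of a grid. For a vertex $v$, consider the points for which $v$ witnesses touching, nearness, or the condition in item 3, reading "sees" as "has a neighbor in". Each of these sets is a union of $O(1+|N(v)|)$ upper quadrants, found by scanning the two sorted lists of $v$. One sweep of the grid then assigns a witness to each covered point. This costs $O(v(H)+w^2)$ per pair $(a,c)$ and gives items 2 and 3.

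For item 4, grow an interval from $a$, peeling after each new terminal, and join each deleted vertex other than $a$ to an earlier neighbor. This gives a tree in which every $D(I)$ with start $a$ induces a subtree. Walk around the tree, starting in the hole at $a$. If the earliest neighbor $u$ of a vertex $v$ is deleted before $v$, label $v$ with the moment at which the walk meets the edge $uv$ at $u$. When $D(I)$ is contracted, the vertices that see $I$ appear around it in the order of their labels, starting from the hub.

Suppose $v'$, $v$, and $v''$ see both $I$ and $J$, and have increasing labels. After contracting $D(I)$ and $D(J)$, the $4$-cycle through $v'$ and $v''$ separates $v$ from the hub. For a third interval $L$ that touches neither $I$ nor $J$, the set $D(L)$ is connected, is adjacent to the hub, and avoids this cycle. So $v$ does not see $L$. It therefore suffices to test two candidates: the vertices of smallest and largest label among those seeing $I$ and $J$. The same sweep tabulates them. ∎

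Next we need to search a collection of intervals for one that touches, or is near, a given interval.

**Lemma 6.** *With the same preprocessing time, we can store a collection of intervals, any two nested or disjoint, with the following operations in $O(\lg^2w)$ time: insert an interval; and, given disjoint intervals $I$ and $R$, find the first or last vertex of $R$ that is the start of a stored interval touching $I$, or of one near $I$.*

*Proof.* Fix $\delta\in\{1,2\}$, and write $I\sim J$ if $D(I)$ and $D(J)$ are at distance at most $\delta$. Let $f_J(a)$ be the least size of an interval $I$ that starts at $a$ and has $I\sim J$. These values are computed in $O(w^4)$ time. We first prove the following.

> (∗) Let $J$ and $J'$ be disjoint intervals that start, in this order, in an interval $\rho$. Let $a$ precede $a'$ in $\Gamma-\rho$. If $f_J(a)<f_{J'}(a)$, then $f_J(a')\le f_{J'}(a')$.

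Suppose not. Let $I$ start at $a$ and have size $f_J(a)$, and let $I'$ start at $a'$ and have size $f_{J'}(a')$. Then $I\sim J$ and $I'\sim J'$, while $I\not\sim J'$ and $I'\not\sim J$. Hence $I$ misses $J'$ and $I'$ misses $J$. By minimality, $I$ also misses $J$. So $J$, $J'$, $I\setminus I'$, and $I'$ appear in this clockwise order.

Take paths $Q$ from $D(I)$ to $D(J)$ and $Q'$ from $D(I')$ to $D(J')$, each of length at most $\delta$. The ends of $Q$ are outside $D(I')$ and $D(J')$, respectively. By Lemma 1, $Q$ extends to a walk from $I\setminus I'$ to $J$ through $D(I)\setminus D(I')$ and $D(J)\setminus D(J')$. Also, $Q'$ extends to a walk from $I'$ to $J'$ through $D(I')$ and $D(J')$.

The two walks share a vertex. If it is in $Q\cap Q'$, exchanging the tails of $Q$ and $Q'$ gives $I\sim J'$ or $I'\sim J$. In every other case, one of these relations follows directly. This contradiction proves (∗).

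Now take a balanced binary tree over the vertices of $\Gamma$. Each non-root node $\rho$ maintains the pointwise minimum, on $\Gamma-\rho$, of the functions $f_J$ with $J$ stored and starting in $\rho$. A search evaluates $O(\lg w)$ of these minima at the start of $I$ and compares them with $|I|$.

Each minimum is kept in a folklore structure known as a Li Chao tree. This is a balanced tree over $\Gamma-\rho$ with at most one function per node, where the minimum at $a$ is attained on the path to $a$. Suppose an inserted function reaches an occupied node whose children cover $R_1$ and $R_2$, in this order. If the two intervals are nested, keep only the larger. Otherwise, name them $J$ and $J'$ as in (∗).

- If $f_J$ is lexicographically at most $f_{J'}$ on $R_2$, then $f_J\le f_{J'}$ on $R_2$ by (∗). Keep $J$ and pass $J'$ to $R_1$.
- Otherwise, $f_{J'}\le f_J$ on $R_1$ by (∗). Keep $J'$ and pass $J$ to $R_2$.

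At a leaf, keep the smaller value. The lexicographic ranks of all functions on all intervals are precomputed by radix sort in $O(w^4)$ time. So each insertion or evaluation in a Li Chao tree takes $O(\lg w)$ time. Nodes are created only when needed. ∎

Pairs of intervals are not enough, because a vertex may lose its support to many gaps at once. In a clean family $\mathcal F$, a *junction* is a vertex that sees at least three members. A non-terminal $v\notin D(\mathcal F)$ is *overloaded* if $d_{D(\mathcal F)}(v)>s(v)$. Such a vertex sees at least two members, since each $D(J)$ is closed.

A *monitor* stores a clean family $\mathcal F$, initially empty, a *worklist* of vertices, and a *ledger* for each vertex, initially empty. A ledger is a search tree of entries, each with a position on $\Gamma$ and a value, and it keeps the sum of its values. To *refresh $v$ at* a member $J$ is to replace all entries of $v$ positioned in $J$ by a single entry in $J$ with value $d_{D(J)}(v)$. The ledger of $v$ is *exact* if it consists of one such entry for each member that $v$ sees. We maintain three invariants.

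- **(I1)** Each entry of $v$ lies in a member $J$ such that $v$ has a neighbor in $D(J)$.
- **(I2)** Every junction has an exact ledger.
- **(I3)** The worklist is contained in $D(\bigcup\mathcal F)$. For each overloaded $u$, some vertex of the worklist has entries in two distinct members that $u$ sees.

The operation Insert$(I)$ requires that $I$ contain every member it touches. We call these members *swallowed*. Let $J_1,\dots,J_m$ be the remaining members, in clockwise order from $I$. Those near $I$ are the *contacts*. For each swallowed member that is near some $J_x$, the first and last such $J_x$ are *extreme*, and the members strictly between them are *hidden*. To *visit* a contact $J$ is to do the following.

- **(V1)** Let $J'$ be the previous contact, and then the next one, if they exist. If a vertex $v$ sees $I$, $J$, and $J'$, refresh $v$ at all three. If $v$ is a non-terminal and its ledger sum exceeds $s(v)$, add it to the worklist.
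- **(V2)** If Lemma 5(3) returns a vertex for $I$ and $J$, refresh it at both and add it to the worklist.

Insert$(I)$ has three steps.

1. Replace the swallowed members by $I$. Refresh at $I$ the neighbors of $I$ along $\Gamma$.
2. Visit all extreme members.
3. Let $J_x$ be the first non-hidden contact, and repeat the following until a requested contact does not exist. Visit $J_x$, and let $J_y$ be the next contact. If a vertex $v$ sees $I$, $J_x$, and $J_y$, let $J_y$ be instead the last member that $v$ sees, read from its ledger. Move $x$ to the first non-hidden contact at or after $J_y$.

**Lemma 7.** *Insert preserves the invariants, and $p$ insertions into a monitor take $O(p\lg^2w)$ total time.*

*Proof.* Invariant (I1) is immediate. Note that (V1) leaves $v$ with an exact ledger: if $v$ sees only two remaining members, all its entries are replaced, and otherwise $v$ was already a junction. Also, by Lemma 4(2), if a vertex sees $I$, then the remaining members it sees are consecutive contacts.

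Call $v$ *unchanged* if $N(v)\cap D(I)$ is empty or is contained in $D(I_0)$ for a single swallowed $I_0$, and *changed* otherwise. An unchanged junction was already a junction, and its ledger is still exact. An unchanged overloaded vertex was already overloaded and saw at most one swallowed member, so (I3) still holds for it.

Now let $v$ be changed and see a remaining member $J$, which is then a contact. We claim that $v$ sees a visited member. If $J$ is hidden, then $v$ sees an extreme member by Lemma 4(3). If $J$ is neither hidden nor visited, then step 3 skipped it. So $J$ lies strictly between a visited $J_x$ and some $J_y$, both seen by one vertex. That vertex is $v$ by Lemma 4(2), which proves the claim.

Hence every changed junction is handled by (V1), and enters the worklist if it is overloaded. Any other changed overloaded vertex sees exactly $I$ and one visited member, and (V2) provides the vertex required by (I3). Only overloaded vertices enter the worklist, and these belong to $D(\bigcup\mathcal F)$. So the invariants hold.

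For the running time, keep the members in a search tree, and store every interval ever inserted using Lemma 6. Old intervals do no harm, since each lies inside a current member, which is near or touches whatever it does. An insertion that swallows $q$ members performs $O(q+1)$ searches, plus $O(1)$ searches and refreshes per visit. The removal of an entry is charged to its creation. As the values of $q$ sum to at most $p$, it remains to bound the visits.

Let $\Phi$ be the largest number of near pairs of members that can be drawn as noncrossing chords of a circle, so $0\le\Phi\le2|\mathcal F|$. Take an optimal drawing before the insertion and merge the swallowed members into $I$. We lose at most $2q$ chords among them. We lose at most $q$ more as duplicates, because the chords between swallowed and remaining members form a forest.

Consider a contact $J_x$ visited in step 3 that is not extreme, is not the first one, and was not reached by moving past hidden contacts. This excludes $O(q+1)$ visits. No swallowed member is near $J_x$, so the chord $IJ_x$ is new.

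Suppose this chord crosses an old chord $J_{x'}J_{x''}$ with $x'<x<x''$. By Lemma 4(2), one vertex $u$ sees all four members, and hence also the contact preceding $J_x$. If $J_x$ was reached as a next contact, no such vertex exists. If it was reached as the last member seen by a vertex $v$, then $v=u$ by Lemma 4(1), although $u$ sees $J_{x''}$. Both cases are contradictory, so all these chords can be added.

The number of visits is thus at most the change in $\Phi$ plus $O(q+1)$, which sums to $O(p)$. ∎

The oracle keeps a separated partition of $S$. Each class has a monitor whose members are its gaps. Initially there is one class, and we insert the spacers one at a time.

To remove a terminal $t$, discard its class if it is $\{t\}$. Otherwise remove $t$ from the class and call Algorithm 1, where $I$ is the union of $t$ and the two gaps beside it. In every call of Settle, the gaps of the class $S'$ are $I$ and the members of its monitor $M$ that are not contained in $I$.

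**Algorithm 1.** Restoring the partition after a gap grows.

```
Settle(S', M, I):
    if I touches a member J of M not contained in I:
        Split(S', M, I, J); return
    Insert I into M
    while the worklist of M contains a vertex v:
        if v has entries in two distinct members J and J':
            Split(S', M, J, J'); return
        remove v from the worklist

Split(S', M, J, J'):
    let P1, P2 be the two paths of Γ − J − J', with |S' ∩ P1| ≤ |S' ∩ P2|
    replace the class S' by S' ∩ P1 and S' ∩ P2
    create a monitor M1 and Insert into it the members of M contained in P1
    Settle(S' ∩ P1, M1, Γ − P1)
    Settle(S' ∩ P2, M,  Γ − P2)
```

**Theorem 8.** *A piece $H$ with one hole and $w$ terminals has an oracle that is built in $O(w^2(v(H)+w^2))$ time and takes $O(w\lg^3w)$ time per run and $O(w)$ time per query. It maintains a separated partition of $S$ such that, for each class $S'$, the set $D(T\setminus S')$ is the disjoint union of the sets $D(I)$ over the gaps $I$ of $S'$.*

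*Proof.* When Split is called, $D(T\setminus S')$ contains a path from $J$ to $J'$. Either the two gaps touch, or the path goes through $v$, by (I1) and (I3). So no path in $K(S')$ joins $P_1$ to $P_2$, and by Lemma 2 the partition remains separated. Removing from the worklist a vertex whose entries lie in one member preserves (I3).

When the algorithm stops, all worklists are empty. By (I3), no vertex is overloaded for the family $\mathcal F$ of gaps of a class $S'$. Thus $D(\mathcal F)$ is closed, and so it equals $D(T\setminus S')$. Lemmas 2 and 5(1) now express the number of marked vertices of $K(S)$, and membership in $K(S)$, as sums of $O(w)$ table entries. We keep the first sum up to date and evaluate the second on demand.

For $t\in S'$, Lemma 2 gives $d_{K(S)}(t)=d_V(t)-d_{D(\mathcal F)}(t)$. The ledger of $t$ is exact. Indeed, either $t$ is a junction, or it sees only the gaps beside it and was refreshed when they were inserted. So the degrees are read from the ledgers, and they change only for refreshed terminals.

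Both parts of a split are nonempty, so a run has fewer than $w$ splits. A split causes $O(|S'\cap P_1|)$ insertions, and each terminal is in the smaller part at most $\lg w$ times. So there are $O(w\lg w)$ insertions, which take $O(w\lg^3w)$ time by Lemma 7. With the classes stored in search trees, this dominates all other work. ∎

## 4 Pieces with two holes

A long thin cylinder cannot be divided into pieces with one hole and few terminals, so we also need two holes. Let $H$ be framed by cycles $A$ and $B$. A *ring* is a cycle separating the two holes, so it meets every path from $A$ to $B$. A vertex set is *ring-free* if it induces no ring. This is tested in linear time, using the parity of crossings with a fixed curve between the holes.

Unroll the annulus between $A$ and $B$ into its universal cover, an infinite strip, and let $\sigma$ be the shift by one turn. If $X$ is connected and ring-free, its preimage consists of disjoint, nonadjacent copies of $X$, its *lifts*. They are all shifts of one another.

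**Lemma 9.** *Let $I$ be an interval of $A$ or $B$ with $D(I)$ ring-free, and let $C$ be closed and ring-free. Each component $L$ of the preimage of $C$ meets at most two lifts of $D(I)$.*

*Proof.* Let $M_j=\sigma^jM_0$ be the lifts of $D(I)$, and let $I_j\subseteq M_j$ be those of $I$. If $L$ meets $M_j$, then $M_j$ contains a path $Q_j$ from $L$ to $I_j$ with only its first vertex in the preimage of $C$. This is trivial if $L$ meets $I_j$. Otherwise, some vertex of $M_j\setminus L$ is adjacent to $L\cap M_j$. It projects outside $C$, and we lift the path given by Lemma 1.

Suppose $L$ meets $M_i$ and $M_j$ with $j\ge i+2$. Then $Q_i\cup L\cup Q_j$ contains a path $Q$ from $I_i$ to $I_j$. Its shift $\sigma Q$ joins $I_{i+1}$ to $I_{j+1}$. The two paths are disjoint, by the choice of $Q_i$ and $Q_j$, because $L\ne\sigma L$ and the four indices are distinct. But their ends alternate along one side of the strip, a contradiction. ∎

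**Theorem 10.** *An $r$-piece with at most two holes has an oracle that is built in $O(r^2)$ time and takes $O(\sqrt r\lg^3r)$ time per run and $O(\sqrt r)$ time per query.*

*Proof.* For one hole, this is Theorem 8. For two holes, we run $O(1)$ oracles from Theorem 8 side by side.

Call $S$ *severed* if $K(S)$ has no path from $A$ to $B$. This persists under removals. For severed $S$, Lemma 2 gives all answers from $K(S\cap A)$ and $K(S\cap B)$, which are maintained by oracles for the one-hole pieces $H-B$ and $H-A$. So it suffices to give correct answers until we learn that $S$ is severed. At that moment we switch oracles and report all degrees again.

Let $Z_A$ be the union of the ring-free sets $D(I)$ over the intervals $I$ of $A$, and define $Z_B$ likewise. Both are computed in $O(r^2)$ time.

*Case 1: $Z_A$ and $Z_B$ are at distance at least $3$.* Turn the vertices of $B$ into non-terminals of threshold $0$, and run Theorem 8 with frame $A$. This maintains $D(A\setminus S)$. Call a class *open* if $D(I)$ is ring-free for all its gaps $I$, which we track with one counter per monitor. Do the same with $A$ and $B$ exchanged.

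By Lemma 2, a path in $K(S)$ from $A$ to $B$ avoids $D(I)$ for every gap $I$ of the class in which it starts, so that class is open. Hence, if one side has no open class, $S$ is severed.

Otherwise, Theorem 8 applied to an open class on each side gives $D(A\setminus S)\subseteq Z_A$ and $D(B\setminus S)\subseteq Z_B$. These two closed sets are disjoint and have no common neighbor. So their union is closed and is the complement of $K(S)$. A terminal in $S\cap A$ is adjacent to a spacer in $D(A\setminus S)$, so it has no neighbor in $D(B\setminus S)$, and symmetrically for $S\cap B$. Thus the two oracles give all the answers.

*Case 2: the distance is at most $2$.* There is a path $P$ from $A$ to $B$, with only its ends in $A\cup B$, that consists of a subpath in a ring-free $D(I)$, at most one further vertex, and a subpath in a ring-free $D(J)$. Let $P_j=\sigma^jP_0$ be its lifts. *Sheet $j$* consists of $P_j$ and the vertices strictly between $P_j$ and $P_{j+1}$. It contains one copy of each vertex of $H$.

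Let $W_i$ be the part of the cover from $P_{-i}$ to $P_{i+1}$. Its terminals are the copies of terminals, and the non-terminals on its two bounding paths get threshold $0$. This is a piece with one hole. We run oracles on $W_5$, $W_6$, and $W_7$, removing all copies of $T\setminus S$. Let $E_i$ be the projection of the set of deleted vertices of $W_i$ in sheet $0$. By marking sheet $0$ in $W_5$ and $W_7$, we maintain $|E_5|$ and $|E_7|$.

Put $C=D(T\setminus S)$. A closed set in the cover, or in a larger window, restricts to a closed set in a window. So enlarging a window only enlarges its deleted set, and $E_5\subseteq E_7\subseteq C$.

Suppose $|E_5|=|E_7|$. For $|j|\le1$ we have $\sigma^jW_5\subseteq W_6\subseteq\sigma^jW_7$, so the deleted vertices of $W_6$ in sheet $j$ project onto exactly $E_5$. All neighbors of sheet $0$ are in these three sheets. Therefore $E_5$ is closed in $H$, and so it equals $C$. We read all answers from sheet $0$ of $W_6$, which carries the marks of $H$.

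It remains to show that $|E_5|\ne|E_7|$ implies that $S$ is severed. If $S$ is not severed, then $C$ is ring-free. Let $L$ be a component of the preimage of $C$ that meets sheet $0$. By Lemma 9, $L$ meets at most $2+1+2=5$ lifts of $P$. As $L$ is connected, it lies strictly between $P_{-5}$ and $P_6$. A deletion order for $C$ then lifts to $L$ and shows that $L$ is deleted in $W_5$. Hence $E_5=C=E_7$. ∎

## 5 Dynamic planar graphs

A *decomposition* of a network consists of a vertex set $T$ and a collection of pieces whose terminals are copies of vertices of $T$. Each vertex outside $T$ is a non-terminal of exactly one piece. Each edge occurs in exactly one piece, with its ends in $T$ replaced by copies. A single edge between terminals is a *trivial* piece.

**Lemma 11.** *In $O(r)$ time, an $r$-piece with $O(1)$ holes can be decomposed into $O(1)$ $r$-pieces with at most two holes and $O(\sqrt r)$ trivial pieces, so that old terminals remain terminals.*

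*Proof.* It suffices to reduce the number $p\ge3$ of holes by one. Add the hubs $h_1,\dots,h_p$ and extend the graph to a simple plane triangulation. We first find a connected set $Z$ of $O(\sqrt r)$ vertices whose removal leaves no two of $h_1,h_2,h_3$ in one component.

Run a breadth-first search from $h_1$. If $U$ is a component of the levels greater than some $i\ge0$, then its neighborhood $N(U)$ lies in level $i$ and is connected. Indeed, $U$ and its complement are connected, so the edges between them form a cycle in the dual, and consecutive ones share a triangle.

Call a level, possibly empty, *light* if it has at most $\sqrt r$ vertices. Let $i$ be the last light level such that $h_2$ and $h_3$ are in one component $U$ of the levels greater than $i$. Level $0$ qualifies. Let $i'$ be the next light level, so $i'-i=O(\sqrt r)$.

For $x\in\{h_2,h_3\}$, let $Z_x=\{x\}$ if $x$ has level at most $i'$. Otherwise, let $Z_x$ be the neighborhood of the component of $x$ in the levels greater than $i'$. Let $Z$ consist of $N(U)$, both sets $Z_x$, and a path of the search tree from each $Z_x$ back to level $i$. These paths end in $N(U)$, so $Z$ is connected. The set $N(U)$ separates $h_1$ from the other two hubs or contains it. By the choice of $i$, the sets $Z_x$ separate $h_2$ from $h_3$ or contain one of them.

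Make the non-hub vertices of $Z$ terminals, and turn the original edges inside $Z$ into trivial pieces. Cut the plane along a spanning tree of $Z$. This creates $O(\sqrt r)$ copies of vertices of $Z$, all on one new face. Put a new hub in that face, adjacent to all the copies, and contract the copies of old hubs into it.

Divide the components outside $Z$ into three groups, each with at most one of $h_1,h_2,h_3$. Each group, with its incident original edges and the copies, forms a piece. Its hubs are the new one and at most $p-2$ old ones. ∎

**Theorem 12.** *Consider an $n$-vertex planar network subject to edge insertions and deletions that preserve planarity, and to changes of thresholds. There is a deterministic data structure that maintains the number of marked vertices in the core in $O(n^{4/5}\lg^3n)$ worst-case time per update, and decides whether a vertex is in the core in $O(n^{1/5})$ time. It uses $O(n^{7/5})$ preprocessing time and space.*

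*Proof.* Threshold changes reduce to edge updates. Give each vertex $v$ a fixed large threshold $\Theta$, and a pendant neighbor of threshold $0$ that contributes weight $\Theta-\theta(v)$.

Maintain a division by Lemma 3. From each piece, remove the $O(\sqrt r)$ edges between terminals, and treat each such edge, once, as a trivial piece. Apply Lemma 11 and build the oracles of Theorem 10, with all terminals unmarked. This takes $f(r)=O(r^2)$ time per piece and yields a decomposition of the network.

After each update, start a new run of every oracle, and let $S=T$ be the set of all terminals of the decomposition. Let $X$ denote the union of $S$ and the current anchored cores of the pieces. For $t\in S$, we maintain $d_X(t)$ as the sum of the values reported for its copies. While some $t\in S$ has $d_X(t)<\theta(t)$, remove $t$ from $S$ and remove its copies from their pieces.

If $S$ contains all terminals of the core, then $X$ contains the core. So no terminal of the core is ever removed. At the end, every vertex of $X$ meets its threshold within $X$, and thus $X$ is the core. We add up the marked vertices in $S$ and in the pieces. A query is answered from $S$ or by one oracle.

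An update takes $O\big(r^2+(n/r)\sqrt r\lg^3n\big)$ time, a query takes $O(\sqrt r)$ time, and the preprocessing time and space are $O(nr)$. Take $r=\lceil n^{2/5}\rceil$. ∎

**Corollary 13.** *Under edge updates that preserve planarity, the degeneracy of a planar graph and the number of vertices in each $k$-core can be maintained in $O(n^{4/5}\lg^3n)$ worst-case update time, with core value queries in $O(n^{1/5})$ time.*

*Proof.* Planar graphs have degeneracy at most $5$. Apply Theorem 12 for each $k\le5$, with all vertices marked. ∎

**Corollary 14.** *The bounds of Theorem 12 hold for the following problems, under updates that preserve planarity.*

1. *Satisfiability of a Horn formula with $n$ variables and clauses and a planar incidence graph, under insertions and deletions of literals.*
2. *The winning region of a reachability game on a planar digraph, and in particular the gate values of a monotone planar circuit, under arc updates.*
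3. *The final infected set of bootstrap percolation on a planar graph, under changes of edges, thresholds, and initially infected vertices.*

*Proof.* In each case the weights are $0$ or $1$, and an update changes $O(1)$ edges and thresholds.

For item 1, a clause survives if some variable of its body survives, and a variable survives if all clauses with it as head survive. The deleted variables are those derived by unit propagation. Each clause has a marked pendant vertex, which depends on the clause exactly when the clause has no head. The formula is satisfiable if and only if all marked vertices survive.

For item 2, targets never survive. Any other vertex of the reaching player survives if all its successors do, and one of the opponent survives if some successor does. The core is the winning region of the opponent.

For item 3, initially infected vertices never survive. A vertex $v$ that becomes infected by $b$ neighbors gets threshold $\max(0,|N(v)|-b+1)$. ∎

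## 6 A lower bound for sparsifiers

For reachability, a piece with $w$ terminals on one face can be replaced by a graph of size $\widetilde O(w)$ [17]. We show that no such replacement exists for networks.

**Theorem 15.** *Any encoding of pieces with one hole, $w$ terminals, and weights in $\{0,1\}$ that determines all values $d_{K(S)}(t)$ needs $\Omega(w^2)$ bits in the worst case.*

*Proof.* Let $M$ be an $(m-1)\times(m-1)$ Boolean matrix. In the box $[0,m]^2$, draw the lines $x=a$ and $y=b$ for $a,b\in\{1,\dots,m-1\}$. For $2\le d\le2m-2$, draw a decreasing curve $\gamma_d$ close to the line $x+y=d$. It passes just below the interior point $(a,b)$ with $a+b=d$ if $M_{ab}=1$, and just above it otherwise. Its ends are non-integer points of the boundary that do not depend on $M$. These lines and curves cut the box into *cells*, and its boundary into $O(m)$ segments.

The *inner side* is the left of a vertical line, the bottom of a horizontal line, and the top of a curve $\gamma_d$. Each boundary segment has a terminal. Removing it deletes its cell, and its degree tells whether the cell survives. There are two further rules.

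1. A deleted cell causes the deletion of each adjacent cell on the inner side of their common border.
2. At a crossing, if the two cells that are on exactly one of the two inner sides are deleted, then so is the cell on neither.

This is a piece with one hole. It has a vertex for each cell, which needs all its inputs to survive, and a vertex for each crossing, which needs one of its two inputs. Every inner side is closed under both rules, and so are intersections of inner sides.

Fix $(a,b)$, let $Q=[0,a]\times[0,b]$, and let $R$ be the region above $\gamma_{a+b}$. Remove the terminals of the segments in $Q\cup R$. If $M_{ab}=0$, then $Q$ and $R$ are at positive distance. So no cell outside them is deleted, and no remaining terminal loses its cell.

Suppose $M_{ab}=1$. All of $Q$ is deleted, by induction over its unit squares. The cell at the lower left corner of a square is deleted by a terminal or by rule 2, and the other cells of the square follow by rule 1.

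Next, if everything above some $\gamma_d$ is deleted, a deletion along its lower side spreads to its right end. It crosses horizontal lines by rule 1 and vertical lines by rule 2. Starting from the terminals, this and the downward spread by rule 1 delete the strips between consecutive curves one at a time, from the top, until all of $R$ is deleted.

Finally, $\gamma_{a+b}$ passes through $Q$, so the deletion spreads along its lower side to a boundary cell outside $Q\cup R$. Some remaining terminal therefore loses its cell. Hence the encoding determines $M$. ∎

## 7 Conclusion

The exact core decomposition of a planar graph can be maintained in $O(n^{4/5}\lg^3n)$ worst-case time per update. So the nearly linear conditional lower bound for general graphs [5] does not extend to planar graphs. The algorithm applies to any planar network with thresholds and nonnegative weights.

The exponent is determined by the $O(r^2)$ time spent on tables for pairs of intervals. Nearly linear preprocessing in Theorem 10, which Theorem 15 does not exclude, would give $\widetilde O(n^{2/3})$ update time. We know of no polynomial lower bound on the update time for planar $k$-core.

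It is also open whether every proper minor-closed class admits $O(n^{1-\epsilon})$ update time. Lemmas 1 and 2 hold in all graphs, but splitting a class along a path of deleted vertices uses the embedding.
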